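\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\begin{frontmatter}
\title{A short sample complexity proof for sampling-based sensitivity estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The residual sensitivity of a join query is computed from the largest group sizes of its residual queries. Zhang, Liu and Yin estimate such a size by random walks, and their main theorem bounds both the failure probability of the estimator and the number of walks. Their argument needs a confidence interval for every group in every round. We give a short proof that needs no such intervals. A single one-sided comparison with the largest group shows both that this group survives and that small groups leave early. The only probabilistic tool is the chance that a random walk crosses a straight line. The proof keeps the original confidence radius, stopping rule and output. It also makes explicit a scale condition on which the original argument relies and without which the statement is false.
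\end{abstract}
\end{frontmatter}

\section{Introduction}

A differentially private answer to a join query carries noise that grows with the sensitivity of the query. Residual sensitivity~\cite{DY} keeps this noise small, but it requires the size of the largest group in each of several sub-joins. The algorithm RQE of Zhang, Liu and Yin~\cite{ZLY} estimates this size by sampling the groups in rounds and discarding those that look small. The width of its error bars is scaled by $J_{up}$, an estimated upper bound on the join size $J$. Their main result~\cite[Theorem 4]{ZLY} says that, with probability at least $1-\eta$, RQE returns an upper bound on the largest of the $g$ group sizes and spends few walks on groups far below the largest.

Their proof relies on two properties of the scale. It divides by $J$ and treats the samples as numbers in $[0,1]$, and it asserts that $J_{up}\ge J$ except with probability $\eta/(g+1)$. The following example shows that neither property is automatic.

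\begin{example}\label{ex}
Group $R_1(A_1,A_2)\Join R_2(A_2,A_3)$ by $A_1$. Let each of the $g$ values of $A_1$ occur in $k$ tuples, of which one has $d$ partners in $R_2$ and the others have none. Every group has size $d$, and a walk returns $kd$ with probability $1/k$ and $0$ otherwise.

With probability $(1-1/k)^{g(m_0+1)}$, the $m_0$ initial walks per group and all walks of the next round return $0$. The half-width computed by RQE is then a number $c$ depending only on $g,\eta,m_0$. If the error bound is $\tau_0=c$ and $d>c$, RQE stops and returns $c$, which is too small. This probability tends to $1$ as $k\to\infty$. Even for $k=g\ge2$, when all samples lie in $[0,J]$, it is at least $4^{-(m_0+1)}$, however small $\eta$ is.
\end{example}

So the theorem cannot be proved exactly as printed, and we make two corrections to its statement. We list the two properties as hypotheses, allowing any number $B$ in place of $J$. We also measure $\alpha_i$ in units of $J_{up}$ inside the printed term $\log\log(1/\alpha_i)$, which is otherwise undefined for $\alpha_i\ge1$.

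The contributions of this note are as follows.
\begin{itemize}
\item We prove the theorem for the unmodified algorithm from one elementary lemma, without establishing a confidence sequence for any single group.
\item We show that a floor on $J_{up}$ enforces the hypotheses, so that the same proof gives a guarantee on every database.
\end{itemize}

Section 2 compares the proof with earlier ones. Section 3 fixes the notation and proves the lemma. Section 4 analyses RQE, and Section 5 concludes.

\section{Related Works}

RQE combines the random walks of Wander Join~\cite{WJ} with an elimination rule adapted from IFOCUS~\cite{Kim}. In bandit terminology it is a form of successive elimination~\cite{EMM}. The usual analysis of such rules, surveyed in~\cite{JN}, first traps every empirical mean in a two-sided interval at all times. A $\log\log$ rate then requires a finite law of the iterated logarithm, such as the three-step Lemma 1 of Jamieson et al.~\cite{lil} or the stitched bound of Howard et al.~\cite{HRMS}. These bounds split time into geometric blocks and inflate the radius by a factor depending on the block ratio.

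The proof in~\cite{ZLY} takes this route, using a maximal inequality for sampling without replacement and blocks of unspecified ratio $\kappa$. The radius of RQE, however, has no inflation factor. The inequality cited for equation (17) of~\cite{ZLY} yields only the $1/\kappa$-th power of the fixed-time Hoeffding bound, which falls short of what is claimed there. We neither use nor prove the per-group intervals of~\cite[Theorem 3]{ZLY}.

Our ingredients are classical. Comparing each competitor directly with the best population goes back to Paulson~\cite{Paulson}, and Kaufmann, Capp\'e and Garivier~\cite{KCG} combine paired differences with an iterated logarithm bound for two arms. Lemma~\ref{line} is the standard combination of the inequalities of Hoeffding~\cite{Hoeffding} and Ville~\cite{Ville}. The use of one line per geometric scale is due to Darling and Robbins~\cite{DR}.

The point of this note is that these ingredients let us skip the delicate step. Errors of independent groups add in variance, whereas the elimination rule adds their radii. This leaves enough slack for a crude grid of powers of $4$, with nothing to tune. An individual estimate matters only for the largest group in the last round, and three lines suffice for that.

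\section{Preliminaries}

Table~\ref{tab} lists the notation. Logarithms are natural, $0<\eta<1$ and $\tau_0>0$.

\begin{table}[h]
\caption{Notation.}\label{tab}
\centering\footnotesize
\begin{tabular}{ll}
\toprule
Notation & Meaning\\
\midrule
$\mu_1,\dots,\mu_g$ & Group sizes, numbered so that $\mu_1$ is a largest one\\
$J$ & The join size $\sum_i\mu_i$\\
$\alpha_i$ & $\max\{(\mu_1-\mu_i)/4,\ \tau_0\}$\\
$\gamma$ & $\eta/(g+1)$\\
$\Lambda$ & $\log(\pi^2/(6\gamma))$, which exceeds $1$\\
$C_{i,m}$ & The mean of the first $m$ samples of group $i$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Random Walks}

A walk for group $i$ picks a uniform tuple with the $i$th group value, and then a uniform matching tuple in each further relation. Its \emph{sample} is the product of the numbers of choices it had if it produces a join result, and $0$ otherwise. Each join result of the group contributes $1$ to the expectation, so the sample has mean $\mu_i$. Walks are independent. We imagine infinitely many of them drawn in advance for each group, so that $C_{i,m}$ is defined for all $m$.

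The confidence radius of~\cite{ZLY} is, for $m\ge3$,
\begin{equation}\label{radius}
r_m=\sqrt{\frac{2\log\log m+\Lambda}{2m}}.
\end{equation}
Note that $r_m\to0$ and that $\sqrt m\,r_m$ is increasing.

\subsection{Crossing a Line}

Hoeffding's lemma~\cite{Hoeffding} states that a mean-zero variable $Z$ with values in an interval of length $1$ satisfies $\mathbb E e^{\lambda Z}\le e^{\lambda^2/8}$. (The second derivative of $\log\mathbb E e^{\lambda Z}$ is the variance of a distribution on that interval, hence at most $1/4$.)

\begin{lemma}\label{line}
Let $S_m$ be the sum of the first $m$ of a sequence of independent steps. Suppose that each step is a sum of $v$ independent mean-zero variables, each with values in an interval of length $1$. Then, for every $N\ge4$,
\[
\Pr\Big[\exists m:\ S_m\ge \frac{r_N(m+vN)}{2}\Big]\le e^{-2Nr_N^2}=\frac{6\gamma}{\pi^2\log^2N}.
\]
\end{lemma}

\begin{proof}
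Put $\lambda=4r_N/v$, so that $v\lambda^2/8=\lambda r_N/2$. By Hoeffding's lemma, $W_m=\exp(\lambda(S_m-mr_N/2))$ is a supermartingale with $W_0=1$. At a crossing, $W_m\ge e^{2Nr_N^2}$. Stop at the first crossing or at time $t$, whichever comes first, apply Markov's inequality, and let $t\to\infty$.
\end{proof}

\section{Sample Complexity of Residual Query Estimation}

\subsection{The Estimator}

Algorithm~\ref{alg} restates Algorithms 2 and 3 of~\cite{ZLY}. The number $m_0$ of initial walks is unspecified there. We allow any $m_0\ge3$, that is, any $m_0$ with $\log\log m_0>0$, and we count these walks as rounds $1,\dots,m_0$.

Each walk also yields an estimate of $J$. We write $n_m$ for the number of walks drawn by the end of round $m$, and $\hat J_m$ for the mean of their estimates of $J$. All we use about these estimates is that they are nonnegative and bounded. Boundedness implies that the algorithm terminates.

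\begin{algorithm}
\caption{RQE~\cite{ZLY}}\label{alg}
\begin{algorithmic}[1]
\State Draw $m_0$ walks for each group; $G\gets\{1,\dots,g\}$; $m\gets m_0$
\Repeat
\State $m\gets m+1$; draw one walk for each $i\in G$
\State $U_m\gets\hat J_m+r_{n_m}$
\State $\tau_m\gets U_mr_m$
\State Remove from $G$ each $i$ with $C_{i,m}+\tau_m<\max_{j\in G}(C_{j,m}-\tau_m)$
\Until{$\tau_m\le\tau_0$}
\State \Return $\max_{i\in G}(C_{i,m}+\tau_m)$
\end{algorithmic}
\end{algorithm}

The estimated upper bound $U_m$ changes during a run, and $J_{up}$ denotes its largest value.

\begin{definition}
\textbf{Safe run.} Fix $B>0$ such that all samples lie in $[0,B]$. A run is safe if $U_m\ge B$ in each of its rounds $m>m_0$.
\end{definition}

\subsection{Correctness and Number of Walks}

The analysis has two steps, one for the removals and one for the output. In both proofs we measure all sizes in units of $B$. Thus the samples lie in $[0,1]$, and a safe run has $\tau_m\ge r_m$.

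\textbf{First step.} One inequality controls all removals.

\begin{theorem}\label{removal}
Outside an event of probability at most $(g-1)\gamma$, a safe run never removes group $1$, and it draws no walk for group $i$ after a round $m>m_0$ with $\tau_m\le\alpha_i$.
\end{theorem}

\begin{proof}
For each $i\ne1$, apply Lemma~\ref{line} with $v=2$ and $N=4,4^2,4^3,\dots$ to
\[
S_m=m\big((C_{i,m}-\mu_i)-(C_{1,m}-\mu_1)\big).
\]
For each $i$ the crossing probabilities sum to at most $\gamma/\log^24<\gamma$. Suppose that no line is crossed. Given a round $m>m_0$, choose the power $N$ of $4$ with $N\le m<4N$. Since $r_N\le\sqrt{m/N}\,r_m$, both $r_N/2$ and $Nr_N/m$ are at most $r_m$. Hence $S_m/m<2r_m\le2\tau_m$, that is,
\[
C_{1,m}-C_{i,m}>\mu_1-\mu_i-2\tau_m.
\]
The right side is at least $-2\tau_m$, so group $1$ stays. If $\tau_m\le(\mu_1-\mu_i)/4$, it is at least $2\tau_m$, so group $i$ leaves. If $\tau_m\le\tau_0$, the run ends.
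\end{proof}

\textbf{Second step.} The half-width cannot drop quickly, so a late stop has a half-width close to $\tau_0$. This controls the output.

\begin{theorem}\label{output}
Outside an event of probability at most $\gamma$, the last round $L$ of a safe run satisfies $\mu_1\le C_{1,L}+\tau_L$.
\end{theorem}

\begin{proof}
Let $M$ be the least integer above $m_0$ with $r_M\le\tau_0$. It is not random, and a safe run has $L\ge M$. Apply Lemma~\ref{line} with $v=1$ and $N=M,M+1,M+2$ to $S_m=m(\mu_1-C_{1,m})$. Except with probability $18\gamma/(\pi^2\log^24)<\gamma$,
\[
\mu_1-C_{1,L}<r_N\,\frac{L+N}{2L}\qquad\text{for all three values of }N.
\]
If $L\le M+2$, take $N=L$ and use $r_L\le\tau_L$.

If $L\ge M+3$, take $N=M$. The quantity
\[
m^{3/2}\tau_m=(\sqrt m\,r_m)\cdot\frac{m}{n_m}\cdot(n_m\hat J_m+n_mr_{n_m})
\]
is nondecreasing factor by factor, because $G$ only shrinks and $n_m\hat J_m$ is a running sum of nonnegative terms. As $\tau_{L-1}>\tau_0\ge r_M$, we obtain
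\[
\tau_L\ge\Big(1-\frac1L\Big)^{3/2}r_M\ge\frac{2L-3}{2L}\,r_M\ge\frac{L+M}{2L}\,r_M.\qedhere
\]
\end{proof}

It remains to count the walks. The case $B=J$ of the next theorem is~\cite[Theorem 4]{ZLY}, with the corrections described in Section 1.

\begin{theorem}\label{main}
\textbf{Sample Complexity.} Suppose that all samples lie in $[0,B]$ and that the run is safe with probability at least $1-\eta/(g+1)$. Then, with probability at least $1-\eta$, RQE returns an upper bound on the largest group size and draws at most
\begin{equation}\label{bound}
g(m_0+1)+O\left(J_{up}^2\sum_{i=1}^g\frac{\log(g/\eta)+\log\log(3+J_{up}/\alpha_i)}{\alpha_i^2}\right)
\end{equation}
walks. The implied constant is absolute.
\end{theorem}

\begin{proof}
Except with probability $\gamma+(g-1)\gamma+\gamma=\eta$, the run is safe and the conclusions of Theorems~\ref{removal} and~\ref{output} hold. Group $1$ then survives, so the output is at least $C_{1,L}+\tau_L\ge\mu_1$.

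Put $y=J_{up}/\alpha_i$. If group $i$ is sampled after a round $m>m_0$, then $\alpha_i<\tau_m\le J_{up}r_m$. By~\eqref{radius},
\[
m<y^2(\Lambda+\log\log m)\le y^2\Lambda\sqrt m.
\]
So $m<y^4\Lambda^2$, and therefore $\log m\le6\Lambda\log(3+y)$. Substituting this into the first inequality gives $m=O(y^2(\Lambda+\log\log(3+y)))$. Since $\Lambda=\log(g/\eta)+O(1)$ and $\log\log3>0$, summing over $i$ gives~\eqref{bound}.
\end{proof}

The term $g(m_0+1)$ counts the walks that every run makes before its first test. The second term of~\eqref{bound} absorbs it whenever $\tau_0\le J_{up}$ and $m_0=O(\Lambda)$, because then every $\alpha_i\le J_{up}$.

\subsection{Enforcing the Scale Condition}

By Example~\ref{ex}, the original algorithm need not be safe. A floor $F$ on its scale removes this defect. We assume here that the join is nonempty.

\begin{corollary}
Replace line 4 of Algorithm~\ref{alg} by $U_m\gets\max\{F,\hat J_m+r_{n_m}\}$. The conclusion of Theorem~\ref{main} then holds in each of the following cases.
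\begin{enumerate}
\item[(1)] The database is arbitrary, and $F$ is the product, over the steps of a walk, of the maximum frequency of the attributes matched in that step.
\item[(2)] The samples lie in $[0,J]$ with $J$ unknown, $m_0=\lceil7\log(1/\gamma)\rceil$, and $F=2\sum_iC_{i,m_0}$.
\end{enumerate}
\end{corollary}

\begin{proof}
The proofs above used line 4 only to know that $U_m$ is bounded and $mU_m$ is nondecreasing. The floor preserves both facts. In case (1) no sample exceeds $F$, so every run is safe with $B=F$.

In case (2), let $Y$ be the sum of all initial samples divided by $J$. It is a sum of independent variables in $[0,1]$ and has mean $m_0$. We use Chernoff's argument: $2^{-x}\le1-x/2$ on $[0,1]$, so $\mathbb E2^{-Y}\le e^{-m_0/2}$, and
\[
\Pr[F<J]=\Pr[Y<m_0/2]\le(2/e)^{m_0/2}\le e^{-m_0/7}\le\gamma.
\]
Thus the hypotheses of Theorem~\ref{main} hold with $B=J$.
\end{proof}

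The floor in case (1) uses only maximum frequencies, the same kind of statistic as elastic sensitivity~\cite{JNS}. The floor in case (2) has mean $2J$.

\section{Conclusion}

The guarantee for RQE follows from one line-crossing bound used twice: on the differences from the largest group, and on the final estimate of that group. This justifies the original radius without simultaneous confidence intervals for the groups. The scale condition cannot be dropped, but a floor on the scale enforces it. Our results concern estimation only. Whether noise calibrated to the estimate is differentially private is a separate question.

\end{document}
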